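# Non-Simple Roles in Constraint Paths: A Trichotomy for ω-Admissible Constraint Systems with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logics with constraint networks compare the concrete values of an individual with values found along a role. Transitive and other non-simple roles are usually barred from these comparisons. We determine which constraint systems allow them, for all ω-admissible systems of binary relations with equality, when concrete concepts may use Boolean combinations of constraints.

Every such system is *wild*, *ordered* or *unordered*. For wild systems, satisfiability is undecidable already in SH. For ordered systems, it is decidable but not primitive recursive from SH to SRQ, and it becomes undecidable once inverses or nominals are added. For unordered systems, it is decidable in elementary time in SRIQ, SROQ and SROI. All logics are taken without the universal role. The class can be computed when the system is given by finitely many forbidden networks.

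Allen's relations and RCC8 are wild, and remain undecidable when only binary constraints are used. The point algebra is ordered, and pure equality is unordered.

**Keywords:** *Description Logic, Constraint Networks, Transitive Roles, ω-Admissibility, Decidability*

# 1 Introduction

Ontologies describe both how objects are connected and what values they carry. Description logics (DLs) model the first with roles, many of which are transitive or built from role chains. They model the second with constraints on times, regions or identifiers. Many simple statements need both at once: no component of a machine, at any depth, has the serial number of the machine; no subtask of a project, at any depth, is scheduled during the project's break.

Bhardwaj [1] combines SROIQ with ω-admissible constraint systems, but admits only simple roles in constraint paths. He explains why. A transitive role relates values that are arbitrarily far apart, so the constraint network of a model can no longer be glued together from bounded pieces. He asks whether some new class of constraint systems could support such roles, and also comparisons between two paths that both contain an abstract role. We identify this class, and show that it depends on whether the logic can look backwards.

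## 1.1 Related Work

Lutz and Miličić [2] introduced ω-admissibility, and Baader and Rydval [3] connected it with homogeneous structures. If the constraint satisfaction problem is in ExpTime, reasoning is ExpTime-complete for ALC [4], for extensions with nominals and counting [5], and for ALCI [6]. We take our Boolean constraint syntax from Demri and Gu [6]. These results concern values at bounded distance. Undecidability is known for transitive closure combined with arithmetic [7], and for transitive roles added to the counting logic of [5]. We know of no earlier classification of the constraint systems that tolerate non-simple roles.

Several ideas come from elsewhere. Carapelle and Turhan [8] decide DLs with concrete domains through monadic logics on trees. In logics with one register, looking only forwards can give decidability through well-quasi-orders, while looking both ways gives undecidability [9]. Lasota and Piórkowski [10] use long paths in homogeneous data to simulate machines by Petri nets.

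Our first dividing line is dp-minimality, specialised to binary homogeneous structures. Placing points along an indiscernible sequence follows Shelah and Braunfeld–Laskowski [11]. Our depth bound is inspired by Simon's observation that binary structures have finite rank [12]. The unordered case of our decomposition is close to Lachlan's theorem [13]. We give a direct proof of the decomposition that we need.

## 1.2 Contribution of the Work

Section 2.1 divides constraint systems into three classes by means of two simple configurations. Section 2.2 defines the logics $\mathcal L(\mathcal C)$. They allow arbitrary roles in paths and Boolean combinations of constraints, and have no universal role.

**Theorem 1.** *Let $\mathcal C$ be a fixed ω-admissible system of binary relations with equality. Knowledge base satisfiability behaves as follows.*

1. *If $\mathcal C$ is wild, it is undecidable for $\mathcal{SH}(\mathcal C)$.*
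2. *If $\mathcal C$ is ordered, it is decidable for $\mathcal{SRQ}(\mathcal C)$, not primitive recursive even for $\mathcal{SH}(\mathcal C)$, and undecidable for $\mathcal{SHI}(\mathcal C)$ and $\mathcal{SHO}(\mathcal C)$.*
3. *If $\mathcal C$ is unordered, it is decidable in elementary time for $\mathcal{SRIQ}(\mathcal C)$, $\mathcal{SROQ}(\mathcal C)$ and $\mathcal{SROI}(\mathcal C)$.*

The positive results lift both restrictions discussed in [1] together. The negative results use one transitive role, one subrole of it, and at most one abstract role in each concrete concept. We also settle the point algebra, Allen's relations and RCC8 when only binary constraints are allowed (Proposition 7).

## 1.3 Organization of the Report

Chapter 2 defines the classes and the logics, and presents two decision procedures. Chapter 3 proves the lower bounds. Appendix A proves the decomposition theorem on which both procedures rest. Appendix B proves their termination, soundness and completeness.

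# 2 Augmenting Constraint Paths with Non-Simple Roles

## 2.1 Constraint Systems

A **constraint system** $\mathcal C=\langle Rel,\mathfrak M\rangle$ consists of a finite set $Rel$ of binary relation symbols and a class $\mathfrak M$ of complete networks. A complete network has exactly one constraint $(v\ r\ v')$ for each ordered pair of variables. A network is **satisfiable** if it maps homomorphically into a member of $\mathfrak M$. The system is **ω-admissible** [2] if:

- satisfiability of finite networks is decidable;
- the union of two finite satisfiable networks is satisfiable whenever they induce the same complete network on their common variables;
- a countable network is satisfiable whenever all its finite parts are.

We assume throughout that $\mathcal C$ has **equality**: in every member of $\mathfrak M$, a fixed union of relations holds exactly of the pairs $(v,v)$.

The finite subnetworks of members of $\mathfrak M$ then form an amalgamation class. Let $D$ be its Fraïssé limit (compare [3]). A countable network is satisfiable iff it maps into $D$, so we take all values from $D$.

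The **type** $\operatorname{tp}(x,y)$ lists the relations on $(x,x),(x,y),(y,x),(y,y)$. It is **symmetric** if it equals $\operatorname{tp}(y,x)$. The structure $D$ is **homogeneous**: every finite partial map that preserves types extends to an automorphism.

A **chain** of type $r$ is a sequence of distinct points with $\operatorname{tp}(e_i,e_j)=r$ for all $i<j$. A **line** is a chain indexed by $\mathbb Q$, and the type of a line is called **long**. Chains $I,J$ are **independent** if $\operatorname{tp}(e,f)$ is the same for all $e\in I$ and $f\in J$. A point $y$ **splits** a set $X$ if $\operatorname{tp}(x,y)$ is not constant for $x\in X$. A **cross** consists of two independent lines and a point that splits both.

We call $\mathcal C$

- **wild** if $D$ has a cross;
- **ordered** if $D$ has no cross and some long type is not symmetric;
- **unordered** if $D$ has no cross and every long type is symmetric.

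For Allen's relations, take one line of disjoint intervals inside $(0,1)$ and another inside $(2,3)$. An interval with one endpoint among each family splits both. For RCC8, take two families of regions, all mutually disconnected, and a region that overlaps exactly one member of each. So both systems are wild.

In $(\mathbb Q,<)$, one of two independent lines lies wholly below the other, so the point algebra is ordered. In $(\mathbb N,=)$, a point splits only lines that contain it, so this system is unordered.

Only finitely many triples of types can describe an independent pair of chains. A triple realised by arbitrarily long chains is realised by lines, and homogeneity then extends every finite realisation to lines. The same applies to single chains. Hence there is $n_0\ge4$ such that chains of length $n_0$ have long types, and the absence of crosses is equivalent to:

$$\text{no point splits two independent chains, each of length at least } n_0. \tag{$*$}$$

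If $\mathcal C$ is given by forbidden complete subnetworks with at most $m$ variables, then $n_0=\max(m,4)$ works. The class of $\mathcal C$ is then found by inspecting networks with at most $2n_0+1$ variables.

## 2.2 The Logics $\mathcal L(\mathcal C)$

**Syntax.** Let $\mathcal L$ be a fragment of SROIQ [14] without the universal role. Role boxes are regular, and number restrictions use simple roles. A symmetry assertion counts as a use of inverses.

We add concrete roles $g$ and inclusions $g\sqsubseteq g'$. A **path** is $g$ or $Rg$, where $R$ is any role of $\mathcal L$, simple or not. The new concepts are

$$\exists_cU_1,\dots,U_k.\varphi\qquad\text{and}\qquad\forall_cU_1,\dots,U_k.\varphi,$$

where the $U_i$ are paths and $\varphi$ is a Boolean combination of constraints $(x_i\ r\ x_j)$.

**Semantics.** A concrete role denotes a subset of $\Delta^{\mathcal I}\times D$, and $Rg$ denotes the composition of $R$ and $g$. An element $x$ satisfies the first concept if some tuple in $U_1^{\mathcal I}(x)\times\dots\times U_k^{\mathcal I}(x)$ satisfies $\varphi$. It satisfies the second if every such tuple does. Number restrictions on concrete roles, as in [1], are definable using equality.

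**Inference problem.** Given a knowledge base $\mathcal K$, consisting of an A-Box, a T-Box and an R-Box, we ask whether it has a model.

## 2.3 Knowledge Base Transformation

Let $\mathcal L$ be SRQ, SRIQ, SROQ or SROI. We may assume that $\mathcal K$ names an individual. By introducing concept names, we reduce the T-Box to Boolean inclusions between names and axioms of the forms

$$A\sqsubseteq\exists R.B,\quad A\sqsubseteq\forall R.B,\quad A\sqsubseteq{\ge}nS.B,\quad A\sqsubseteq{\le}nS.B,\quad A\equiv\exists S.\mathit{Self},\quad A\equiv\{o\},$$

$$A\sqsubseteq\exists_c\bar U.\varphi,\qquad A\sqsubseteq\forall_c\bar U.\varphi .$$

In existential axioms, reflexivity assertions and positive role assertions, we replace each non-simple role by a fresh simple subrole. We replace $\neg R(o,o')$ by $(\forall R.B)(o)$ and $\neg B(o')$, with $B$ fresh, and normalise again. Outside role inclusions, non-simple roles now occur only under $\forall$ and $\forall_c$.

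For each role $R$, one can compute an automaton $\mathcal B_R$ of at most exponential size with the following property [14]. When an interpretation is closed under the role inclusions, $R$ holds exactly between the ends of the paths accepted by $\mathcal B_R$.

Let $b$ bound the number of witnesses that one element needs for all $\exists$, $\ge$ and $\exists_c$ axioms. A **skeleton** is an interpretation of the abstract symbols, equipped with slots, such that:

- Its domain is a forest. The roots are the named individuals, and each node has at most $b$ children.
- Each role edge is a loop, joins a parent and a child, or has a root at one end. For SRQ we allow only loops, edges from parent to child, and edges between roots.
- It satisfies all axioms without concrete roles, except inclusions into non-simple roles. Here $\forall R.B$ is read along the paths accepted by $\mathcal B_R$.
- For each axiom $A\sqsubseteq\exists_cU_1,\dots,U_k.\varphi$, each node $x\in A$ has $k$ **slots**. The $i$-th slot carries the concrete role of $U_i$ and has an **owner**. If $U_i=g$, the owner is $x$. If $U_i=Rg$, it is an $R$-successor of $x$ that is $x$ itself, its parent, a child or a root.

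A node $x$ **sees** a slot via $Rg$ if the slot carries $g$ or a subrole of $g$, and $\mathcal B_R$ accepts a path from $x$ to its owner. Seeing via $g$ is defined in the same way, using an automaton for the empty word.

A skeleton imposes two kinds of **requirements** $\varphi(s_1,\dots,s_k)$ on the values of its slots. An axiom $A\sqsubseteq\exists_c\bar U.\varphi$ imposes one on the $k$ slots that it creates at each $x\in A$. An axiom $A\sqsubseteq\forall_c\bar U.\varphi$ imposes one whenever some $x\in A$ sees each $s_i$ via $U_i$.

**Lemma 2.** *$\mathcal K$ is satisfiable iff the slots of some skeleton can be given values in $D$ that meet all requirements.*

We treat the roots together as one **top node**. A skeleton is then a tree of bounded degree with labels from a finite alphabet.

## 2.4 Hierarchies of Values

Fix a number $d$ and a finite set $\Lambda$. A **hierarchy** is a linearly ordered set with a colouring $\chi$ into $\Lambda$ and equivalence relations $E_0\supseteq\dots\supseteq E_d$. The classes are convex, $E_0$ is total and $E_d$ is equality. We regard classes at different levels as different objects, so the classes form a tree. Let $\ell(x,y)$ be the largest $i$ with $xE_iy$.

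**Theorem 3.** *If $D$ has no cross, then for some $d$ and finite $\Lambda$ there are a hierarchy on $D$ and a function $\Gamma$ such that*

$$\operatorname{tp}(x,y)=\Gamma(\ell(x,y),\chi(x),\chi(y))\quad\text{for all }x\le y.$$

*If $\mathcal C$ is unordered, the equation can be made to hold for all $x,y$.*

A finite hierarchy is a $d$-fold nested word over $\Lambda$, and embedding is the iterated subword order. By Higman's lemma [15], only finitely many minimal finite hierarchies fail to embed in the hierarchy on $D$. Let $\Phi$ be the universal sentence that forbids them.

A **good valuation** maps the slots into a countable hierarchy satisfying $\Phi$ and meets all requirements, with constraints read through $\Gamma$. By compactness, the network that $\Gamma$ defines on such a hierarchy is satisfiable. So Lemma 2 also holds with good valuations in place of values in $D$. The finite objects $d,\Lambda,\Gamma,\Phi$ depend only on $\mathcal C$ and are built into the algorithms.

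## 2.5 An Algorithm for Unordered Systems

In this section we omit the linear order from hierarchies and define $\Phi$ accordingly. Higman's lemma still applies.

A class **occurs** at a node if it contains the value of a slot of that node. A node $t$ below the top divides the skeleton into two **sides**: the subtree at $t$, and the rest. A class is **shared** at $t$ if it occurs on both sides.

**Lemma 4.** *Let $\mathcal C$ be unordered. One can compute a number $w$, elementary in $|\mathcal K|$, such that every skeleton with a good valuation has one that shares at most $w$ classes at each node.*

Call a class **active** on the smallest connected set of nodes that contains its occurrences. In a valuation from Lemma 4, a class active at a node either occurs there or is shared across an incident edge. So the number of classes active at a node has an elementary bound $w'$. Working downwards, we can number the classes by $1,\dots,w'$ so that classes active at a common node get different numbers.

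An **annotation** records, at each node, which numbers continue from its parent. It also records the colour and the $d+1$ class numbers of each slot. Two slots are $E_i$-equivalent iff they have the same level-$i$ number and this number continues along the path between their nodes.

**Algorithm 1.** Construct a sentence of monadic second-order logic (MSO) that says of an annotated tree:

- the tree is a skeleton;
- the annotation defines a hierarchy on the slots modulo $E_d$;
- this hierarchy satisfies $\Phi$ and all requirements.

Accept iff the sentence holds in some finite or infinite tree.

## 2.6 An Algorithm for $\mathcal{SRQ}(\mathcal C)$

Now let $\mathcal C$ be any system without a cross. Move each slot to its owner. A node still has boundedly many slots, and it sees only slots in its own subtree. Add the usual labels for states of the automata $\mathcal B_R$ [14]. Being a skeleton then becomes a condition on the label of each node and the labels of its children.

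For an automaton state $q$ and a concrete role $g$, let $V_{q,g}(x)$ be the set of values of the slots that $x$ sees when the automaton starts in $q$. At the top node we keep such sets for every root. Let $V_{\rm all}(x)$ consist of all values in the subtree at $x$.

These sets $V_\iota$ are the least solution of **propagation conditions** of two forms:

- the value of a given slot of $x$ belongs to $V_\iota(x)$;
- $V_{\iota'}(y)\subseteq V_\iota(x)$, where $y$ is $x$ or a child of $x$.

The labels of $x$ and its children determine which conditions apply. A $\forall_c$ axiom at $x$ says that $\varphi$ holds on a product of sets $V_\iota(x)$.

A **picture** $N$ consists of labels $\tau_0,\tau_1,\dots,\tau_j$ that are allowed for a node and its children, together with a countable hierarchy satisfying $\Phi$. For each $0\le i\le j$, the hierarchy has unary predicates $V^i_\iota$ and a singleton predicate for each slot of $\tau_i$. We demand that:

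- all predicates with index $i$ lie within $V^i_{\rm all}$, and $V^0_{\rm all}$ is the whole hierarchy;
- the propagation conditions and concrete axioms of the parent hold for these predicates.

Let $N|i$ be the restriction to $V^i_{\rm all}$ and to the predicates with index $i$, with that index dropped. The **age** of a structure is the class of finite structures that embed in it.

A **certificate** is a finite set of pictures, one of which has a top label as $\tau_0$, with the following property. For every picture $N$ in the set and every child $i$ of it, the set contains a picture $N'$ with

$$\tau'_0=\tau_i\qquad\text{and}\qquad\operatorname{Age}(N'|0)\subseteq\operatorname{Age}(N|i).$$

**Algorithm 2.** Run two searches in parallel. One looks for a certificate, with pictures described as in Appendix B.1, and accepts if it finds one. The other looks for a first-order refutation of $\mathcal K$, with values ranging over a hierarchy satisfying $\Phi$, and rejects if it finds one.

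**Proposition 5.** *Algorithm 1 decides satisfiability in elementary time for SRIQ, SROQ and SROI over an unordered system. Algorithm 2 decides it for SRQ over any system without a cross.*

Theorem 3 is proved in Appendix A. Lemmas 2 and 4 and Proposition 5 are proved in Appendix B.

# 3 Issues with Further Extensions

We now prove the negative parts of Theorem 1.

## 3.1 Simulating a Queue

A **queue automaton** has finitely many states and starts with an empty queue. Each transition writes or reads one letter. A *perfect* read of $\sigma$ removes the first letter of the queue, which must be $\sigma$. A *lossy* read removes any prefix ending in $\sigma$.

The existence of an infinite perfect run is undecidable, since a queue can simulate a Turing machine tape. The existence of an infinite lossy run is not primitive recursive, even with one queue [16]. In [16] letters may be lost at any time, but postponing losses until the reads does not change the possible transition sequences.

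All our knowledge bases use a transitive role $T$ and a role $S\sqsubseteq T$. They have **registers** $w_0,\dots,w_e$ for the writer and $z_0,\dots,z_e$ for the reader. These are concrete roles required to have exactly one value everywhere, and in formulas we identify a register with its value. A condition on the registers and on "every $y\in Tg$" is then a single $\forall_c$ concept.

There are concept names $\mathit{Start}$ and $A_\delta$, for each transition $\delta$. We assert $\mathit{Start}(o)$, and $\mathit{Start}$ requires $z_j=w_j$ for all $j$. Each of these concepts implies

$$\bigsqcup_{\delta'}\,(\exists S.A_{\delta'}\sqcap \mathit{Copy}_{\delta'}),$$

where $\delta'$ ranges over the transitions that may come next. If $\delta'$ writes, $\mathit{Copy}_{\delta'}$ says that every $S$-successor has the same $z_j$, and that its $w_{j+1}$ equals the present $w_j$ for $j<e$. If $\delta'$ reads, the two families of registers exchange their parts.

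Every model therefore contains an infinite $S$-path from $o$ that is labelled by consecutive transitions. Along this path, let $\tau_n$ be the $n$-th letter written and $u_n$ the value of $w_0$ just after that write. Let $u_{-j}$ be the initial value of $w_j$. It remains to make the reader follow the sequence $(u_n)$. Below, a condition on a write or a read is an axiom for the corresponding concepts $A_\delta$.

## 3.2 Wild Systems

**Lemma 6.** *If $D$ has a cross, there are points $(v_n)_{n\in\mathbb Z}$ and conjunctions of constraints $\theta_n$, depending only on $n$ modulo 4, such that for $l\equiv n\pmod 4$,*

$$\theta_n(v_{n-1},v_{n-5},v_{n-9},v_l)\iff l=n.$$

*Proof.* Let $y$ split two independent lines, and consider the types $\operatorname{tp}(e,y)$ along the first. Choose a type $\alpha$ that occurs arbitrarily far to the left and a type $\beta$ that occurs arbitrarily far to the right. There is a subsequence $(a_i)_{i\in\mathbb Z}$ on which the types read

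$$\cdots\alpha\,\alpha\,\nu\,\beta\,\beta\cdots,$$

where $\alpha,\nu,\beta$ are not all equal. The factor $\alpha\nu\beta$ occurs only once in this word. Choose $(b_j)$ and $\alpha',\nu',\beta'$ similarly on the second line.

Shifting the two sequences separately preserves all types among their points. By homogeneity and compactness, we may therefore assume that there are points $c_{s,t}$, for all $s,t\in\mathbb Z$, that have these two patterns centred at $a_s$ and $b_t$.

The types to $a_{i-1},a_i,a_{i+1}$ determine whether a point $c_{s,t}$ has $s=i$. The types to three points $c$ with first indices $i+1,i,i-1$ determine whether a point $a_l$ has $l=i$. The same holds for the $b_j$ and second indices. So we can take

$$v_{4n}=a_n,\qquad v_{4n+1}=c_{n-1,n+1},\qquad v_{4n+2}=b_n,\qquad v_{4n+3}=c_{n+2,n-1}.\qquad\square$$

*Proof of Theorem 1(1).* Take $e=9$. Let $n$ and $m$ count the writes and the reads, including the current transition, and store both modulo 4 in the state. Use concrete roles $h_{i,\sigma}$, with $i$ taken modulo 4, and add the following conditions.

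- At a write of $\tau$, for each letter $\sigma$: every $y\in Th_{n,\sigma}$ with $\theta_n(w_1,w_5,w_9,y)$ equals $w_0$. If $\sigma\ne\tau$, there is no such $y$.
- At a read of $\sigma$: $z_0$ is an $h_{m,\sigma}$-value, and $\theta_m(z_1,z_5,z_9,z_0)$ holds. If $m-1\equiv n\pmod4$, then also $z_1\ne w_0$.

We claim that in any model, after the $m$-th read, $m\le n$ and $z_j=u_{m-j}$ for all $j$, and that the letter read is $\tau_m$. By induction, $m-1\le n$ and the equations hold for $j\ge1$. If $m-1=n$, then $z_1=w_0$, which is forbidden. So the $m$-th write has already happened, at an element that reaches the present one by $T$. The condition imposed there gives $z_0=u_m$ and $\sigma=\tau_m$. Thus the path is an infinite perfect run.

Conversely, take an infinite perfect run. Use the domain $\mathbb N$, with $S$ as successor and $T$ as $<$. Put $w_j=v_{n-j}$ and $z_j=v_{m-j}$, and give the roles $h_{i,\sigma}$ only the required values. Lemma 6 verifies the conditions. In particular, it implies that points $v_l$ with different indices of the same residue are distinct. $\square$

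## 3.3 Ordered Systems

*Proof of the lower bounds in Theorem 1(2).* Choose a long type $r$ that is not symmetric, and write $x\prec y$ for $\operatorname{tp}(x,y)=r$. This relation need not be transitive. Take $e=1$ and concrete roles $h_\sigma$, and add the following conditions.

- At a write of $\tau$: $w_1\prec w_0$. Moreover, for each $\sigma$ and every $y\in Th_\sigma$ with $w_1\prec y$, either $w_0\prec y$, or both $y=w_0$ and $\sigma=\tau$.
- At a read of $\sigma$: $z_0$ is an $h_\sigma$-value, $z_1\prec z_0$, and $w_0\not\prec z_0$.

Consider a read after $n$ writes, and suppose inductively that $z_1=u_m$ with $m\le n$. Since $u_m\prec z_0$ and $u_n\not\prec z_0$, there is a least $j$ with $m<j\le n$ and $u_j\not\prec z_0$. The condition at the $j$-th write gives $z_0=u_j$ and $\sigma=\tau_j$. So the path is a lossy run.

Conversely, an infinite lossy run gives a model on $\mathbb N$ as before. Take a chain $(v_n)_{n\in\mathbb Z}$ of type $r$, and let $z_0=v_m$ when the last letter read was the $m$-th one written. Hence satisfiability for $\mathcal{SH}(\mathcal C)$ is not primitive recursive.

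With inverses, we further require at each read that no $y\in T^-w_0$ satisfies $z_1\prec y\prec z_0$. If $j>m+1$ in the argument above, then $y=u_{m+1}$ violates this condition. So every read is perfect. The model built from a perfect run satisfies the new condition, and hence $\mathcal{SHI}(\mathcal C)$ is undecidable.

With nominals, we add $\top\sqsubseteq\exists T.\{o\}$ and use $Tw_0$ in place of $T^-w_0$. By transitivity, each element of the path reaches all earlier ones, so reads are again perfect. In the model built from a perfect run, we let $T=\mathbb N^2$. The conditions at writes still hold, since past reads satisfy them just as future reads do. The new condition holds because no $v_l$ lies strictly between consecutive points of the chain. $\square$

## 3.4 Binary Constraints

The **binary fragment** allows only concrete concepts with two paths. For the three systems below, these are Boolean combinations of concepts $\exists_cU_1,U_2.r$, the constructor used in [1].

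**Proposition 7.** *In the binary fragment, SH is undecidable over Allen's relations and over RCC8, even if one path of each concrete concept is just a concrete role. Over the point algebra, the binary fragments of SRIQ, SROQ and SROI are decidable.*

*Proof.* Modify Section 3.2 as follows. Fix a relation $r$, require $(w_1\ r\ w_0)$ at writes, and replace $\theta_m$ at reads by $(z_1\ r\ z_0)$. At a write of $\tau$, forbid $y=w_0$ for $y\in Th_{n,\sigma}$ with $\sigma\neq\tau$. Replace the remaining condition on the values $y\in Th_{n,\sigma}$ according to the system.

- For Allen's relations, let $r$ be *meets*, and forbid *starts* and *started-by* between $w_0$ and $y$. Two intervals met by the same interval have the same left endpoint, so $z_0=u_m$ is again forced. The intended values are $v_n=[n,n+1]$.
- For RCC8, let $r$ be TPP, and allow only NTPP, its converse and equality between $w_0$ and $y$. If $x$ is a tangential proper part of both $u$ and $y$, then neither of these is a non-tangential proper part of the other. So $z_0=u_m$ is forced. The intended values are growing discs, each touching the next from inside, on alternating sides.

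Over the point algebra, each binary requirement is a conjunction of constraints $\le$ and $\ne$. Such a network is satisfiable iff no $\ne$-constraint joins two variables that reach each other along $\le$-constraints. This is an MSO property of the skeleton, in the spirit of [8]. Lemma 2 and Rabin's theorem [17] now give decidability. $\square$

## 3.5 Conclusion and Future Work

For ω-admissible binary systems with equality and with Boolean constraints, two configurations decide whether non-simple roles can enter paths. A cross lets a later individual recover an earlier sequence of values exactly. An asymmetric line lets it recover a subsequence, and looking backwards rules out the omissions. When both are absent, only boundedly many classes of values need to be shared across any edge of a model.

Proposition 7 shows that the binary fragment has a different boundary, which we have not determined in general. We have also not treated base relations of higher arity, or unordered systems in logics that combine nominals, inverses and counting.

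# Appendix A: Analysis of Systems without a Cross

We use only that $D$ is countable and homogeneous, has finitely many types, and satisfies $(*)$.

## A.1 Positions

Fix $a,b$ such that $r=\operatorname{tp}(a,b)$ is long. Their **rail** is

$$K=\{e:\operatorname{tp}(a,e)=\operatorname{tp}(e,b)=r\}.$$

Its **domain** $\operatorname{Dom}$ is the set of points that split $K$. It contains $K$. Let $G$ be the group of automorphisms that fix $a$ and $b$.

**Lemma A.1.** *There is a surjection $\kappa:K\to\mathbb Q$ such that $\operatorname{tp}(e,e')=r$ when $\kappa(e)<\kappa(e')$, and $\operatorname{tp}(e,e')\neq r$ when $\kappa(e)=\kappa(e')$.*

*Proof.* Let $e,e',f\in K$ with $\operatorname{tp}(e,e')=r$. We claim that $\operatorname{tp}(e,f)=r$ or $\operatorname{tp}(f,e')=r$. The chain $a,e,e',b$ lies on a line. If the claim failed, $f$ would split both the initial segment ending at $e$ and the final segment starting at $e'$, contrary to $(*)$.

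If $r$ is not symmetric, it is therefore a strict weak order on $K$. Its quotient is dense and has no endpoints, because finite chains of type $r$ extend to lines. So the quotient is isomorphic to $\mathbb Q$. If $r$ is symmetric, its complement on $K$ is an equivalence relation with infinitely many classes, and we index them by $\mathbb Q$ arbitrarily. $\square$

Call the sets $\kappa^{-1}(u)$ **blocks**. For an open interval $W\subseteq\mathbb R$, put $K_W=\kappa^{-1}(W)$. Choosing one point from each block of $K_W$ gives a line. A point that splits $K_W$ distinguishes two points in different blocks, so it splits such a line. By $(*)$, no point splits both $K_W$ and $K_{W'}$ for disjoint $W,W'$.

If $y$ splits $K_W$, then, because $W$ is connected, some $s\in W$ is such that $y$ splits $K_{W'}$ for every open interval $W'\ni s$. Hence each $y\in\operatorname{Dom}$ has a unique **position** $\pi(y)\in\mathbb R$ such that

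$$y\text{ splits }K_W\iff\pi(y)\in W.$$

The type $\operatorname{tp}(e,y)$ has a constant value $\lambda(y)$ for $e\in K$ to the left of $\pi(y)$, and a constant value $\rho(y)$ to the right. A **fibre** is the set of points with a given position.

The group $G$ permutes the blocks. It also permutes the fibres and preserves $\lambda$ and $\rho$. If $r$ is not symmetric, this holds because $G$ preserves the order of the blocks.

If $r$ is symmetric, then $y$ deviates from $\lambda(y)$ on exactly one block. Otherwise we could put two deviating points into independent lines, each completed by points on which $y$ has the value $\lambda(y)$. So $\lambda(y)=\rho(y)$, and $\pi(y)$ is the index of the deviating block. This description is invariant under $G$.

**Lemma A.2.** *Let $W'\subseteq W$ be nonempty open intervals. Let $Y\subseteq\operatorname{Dom}$ be finite with $\pi(Y)\subseteq W$, and let $B$ be a finite set of points that do not split $K_W$. Then some $\gamma\in G$ fixes $B$ pointwise and has $\pi(\gamma Y)\subseteq W'$.*

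*Proof.* For each $y\in Y$, choose two points of $K_W$ that it distinguishes. Take one representative of each block involved. These form a chain. Map it to a chain in $K_{W'}$, and fix $B\cup\{a,b\}$. This map preserves types, so it extends to some $\gamma\in G$. All the chosen points are sent into $K_{W'}$, so each $\gamma y$ splits $K_{W'}$. $\square$

**Lemma A.3.** *Let $J\subseteq\operatorname{Dom}$ be a chain of length $n_0$ within one $G$-orbit. If $y$ splits $J$, then $y\in\operatorname{Dom}$ and $\min\pi(J)\le\pi(y)\le\max\pi(J)$.*

*Proof.* Put $W=(\max\pi(J),\infty)$. Since $\rho$ is constant on $J$, the chain $J$ is independent of every line in $K_W$. A point with position in $W$ splits one of these lines, so it does not split $J$. The same argument applies on the left.

Now suppose that $y\notin\operatorname{Dom}$ splits $J$. By Lemma A.2, some $\gamma\in G$ fixes $y$ and moves all positions of $J$ into $W$. By the first paragraph, no point of $\gamma J$ splits $J$, and no point of $J$ splits $\gamma J$. So these chains are independent. But $y$ splits both, contrary to $(*)$. $\square$

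## A.2 Colouring and Covering

**Lemma A.4.** *There is a finite colouring of $D$ such that the colours of $x\in\operatorname{Dom}$ and $y$ determine $\operatorname{tp}(x,y)$ whenever $y\notin\operatorname{Dom}$ or $\pi(x)<\pi(y)$. If $r$ is symmetric, the last condition can be weakened to $\pi(x)\ne\pi(y)$.*

*Proof.* Put $\pi(y)=+\infty$ outside $\operatorname{Dom}$. For $x,x'\in\operatorname{Dom}$, write $x\equiv x'$ if no $y$ with $\pi(y)>\max(\pi(x),\pi(x'))$ splits $\{x,x'\}$. By Lemma A.2, replacing this maximum by a larger real number does not change the condition. So $\equiv$ is an equivalence relation.

It has finitely many classes. Otherwise Ramsey's theorem gives a chain $J$ of $n_0$ inequivalent points in one $G$-orbit. Some $y$ with $\pi(y)>\max\pi(J)$ then splits $J$, contrary to Lemma A.3. In the same way, the points of $\operatorname{Dom}$ to the left define an equivalence relation $\equiv'$ with finitely many classes.

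Colour each point of $\operatorname{Dom}$ by its two classes. Colour each other point by its types to the $\equiv$-classes. This settles the case $y\notin\operatorname{Dom}$. Next take pairs $x,y$ and $x',y'$ in $\operatorname{Dom}$ with matching colours, $\pi(x)<\pi(y)$ and $\pi(x')<\pi(y')$. We may assume $\pi(x)\le\pi(x')$. Then

$$\operatorname{tp}(x',y')=\operatorname{tp}(x,y')=\operatorname{tp}(x,y),$$

using first $x\equiv x'$ and then $y\equiv'y'$.

Let $r$ be symmetric. An element of $G$ that fixes $x$ and $x'$ can move any block other than theirs to any other such block. So $x\equiv x'$ iff no point outside their fibres splits $\{x,x'\}$. In particular, $\equiv$ is $G$-invariant. The stabiliser of a class has finite index in $G$, and $G$ is transitive on the infinitely many fibres. Hence each class meets infinitely many fibres.

Now take pairs with matching colours, $\pi(x)\ne\pi(y)$ and $\pi(x')\ne\pi(y')$. Choose $x''\equiv x$ outside the fibres of all four points. Then $\operatorname{tp}(x,y)=\operatorname{tp}(x'',y)=\operatorname{tp}(x'',y')=\operatorname{tp}(x',y')$. $\square$

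**Lemma A.5.** *There is a number $N$ such that every finite set of points with infinite $\operatorname{Aut}(D)$-orbits is covered by at most $N$ domains of rails.*

*Proof.* By Ramsey's theorem and homogeneity, each such point lies on a line, and hence on a rail. Take a cover with the fewest domains $\operatorname{Dom}_i$, belonging to rails $K_i$. Each contains a point $x_i$ that lies in none of the others.

If there are enough domains, Ramsey's theorem lets us renumber them so that $x_0,x_1,x_2,x_3$ is a chain of long type. Let $K^*,\operatorname{Dom}^*,G^*$ belong to the pair $x_0,x_3$. Then $x_1,x_2\in K^*$.

The point $x_1$ splits $K_1$, and $x_2$ does not. So some $e\in K_1$ splits $\{x_1,x_2\}$, and hence $e\in\operatorname{Dom}^*$. Neither $x_0$ nor $x_3$ splits $K_1$, so $K_1$ lies in one $G^*$-orbit. Therefore $K_1\subseteq\operatorname{Dom}^*$.

Every point of $\operatorname{Dom}_1$ splits a chain of length $n_0$ in $K_1$. Lemma A.3 thus gives $\operatorname{Dom}_1\subseteq\operatorname{Dom}^*$. Likewise $\operatorname{Dom}_2\subseteq\operatorname{Dom}^*$. So one domain can replace two, a contradiction. $\square$

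## A.3 Proof of Theorem 3

For finite $P\subseteq D$, let $G_P$ be its pointwise stabiliser. Form $D_P$ by adding to each $\operatorname{tp}(x,y)$ the $G_P$-orbits of $x$ and $y$. This structure is homogeneous and has finitely many types. It has no cross, since a cross in $D_P$ is a cross in $D$. Its long types are symmetric if those of $D$ are. So the lemmas above apply to $D_P$, with bounds that depend only on $|P|$.

Let $\mu(x,P)$ count the types of $D$ that are realised by pairs in the $G_P$-orbit of $x$. We prove the following claim by induction on $m$:

> If $A$ is finite, $|P|\le p$, and $\mu(x,P)\le m$ for all $x\in A$, then $A$ has a hierarchy and a function $\Gamma$ as in the theorem, with depth and number of colours bounded in terms of $m$ and $p$.

For $m=0$, the set $A$ is empty. For $m>0$, work in $D_P$. Only boundedly many points have finite orbits. Make each of those in $A$ a part by itself, and cover the rest of $A$ as in Lemma A.5. Assign each remaining point to the first domain that contains it, and divide the points assigned to a domain into its fibres. Order these parts first by domain and then by position, after the singleton parts.

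Give each point a colour that records its assigned domain, its colours from Lemma A.4 for all the chosen rails, and its types to the points with finite orbits. A point assigned to a later domain lies outside all earlier ones. So types between different parts are determined by the colours and the order. In the unordered case, the colours alone determine them.

Consider a part in a fibre $F$ of the rail of $a,b$. Choose $z\in F$ and put $P'=P\cup\{a,b,z\}$. Let $x\in F$, and let $O$ be its orbit under $G_{P\cup\{a,b\}}$. By Lemma A.2, some $x'\in O$ lies in another fibre. By homogeneity, every pair in $O$ of type $\operatorname{tp}(x,x')$ is an image of $(x,x')$ under this group, so its members lie in different fibres. The $G_{P'}$-orbit of $x$ lies in $O\cap F$, and so omits this type. Thus $\mu(x,P')<\mu(x,P)$.

Apply the induction hypothesis to each such part, and pad all parts to a common depth. Add to each point's colour its colour within its part and the function $\Gamma$ of that part. There are only boundedly many such functions. This proves the claim.

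Taking $P=\emptyset$ gives common bounds for all finite $A\subseteq D$. Only finitely many functions $\Gamma$ can occur, and the conditions on a hierarchy are universal. König's lemma therefore gives a hierarchy on all of $D$. $\square$

# Appendix B: Analysis of the Algorithms

## B.1 Termination

**Algorithm 1.** Seeing a slot is reachability in the product of a skeleton with an automaton, so it is MSO-definable. The relations $E_i$ of an annotation are MSO-definable too. The resulting sentence has elementary size, and its number of quantifier alternations does not depend on $\mathcal K$. MSO satisfiability on trees of bounded degree is decidable [17], and the automaton construction takes elementary time for a bounded number of alternations.

**Algorithm 2.** An **ideal** is a nonempty, downward closed, directed set. The ages of countable hierarchies are exactly the ideals of finite hierarchies, where extra unary predicates count as part of the colour.

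If $X$ is well-quasi-ordered, the ideals of $X^*$ are exactly the finite products of factors $I\cup\{\varepsilon\}$ and $(I_1\cup\dots\cup I_j)^*$, where $I,I_1,\dots,I_j$ are ideals of $X$ [18]. Applying this $d$ times describes every age by a finite expression, and every such expression describes an age. Write nested words with brackets and keep only those without empty inner brackets. Since the depth is fixed, each age becomes an effectively given regular language.

The conditions on a picture are universal sentences and nonemptiness statements. They depend only on its age, and can be checked on members of bounded size. The language for $\operatorname{Age}(N|i)$ is obtained by erasing and renaming letters and deleting empty inner brackets. Inclusion of regular languages is decidable. So proposed certificates can be enumerated and checked.

If $\mathcal K$ is satisfiable, a certificate exists by B.3. Otherwise its first-order translation has no countable model, so it has a refutation. One of the two searches therefore ends.

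## B.2 Soundness

**From a skeleton to a model.** Give each slot's value to its owner, under the slot's concrete role and all its super-roles. Close the abstract roles under the role inclusions. This changes only non-simple roles, whose universal axioms have already been checked through the automata. The result is a model of $\mathcal K$. This proves one direction of Lemma 2 and the soundness of Algorithm 1.

**From a certificate to a skeleton.** We show by induction on $n$ that each picture $N$ of a certificate has a locally correct tree, cut off at depth $n$, with root label $\tau_0$ and a valuation in $N$ such that:

- the slots of the root have the values marked in $N|0$;
- the sets $V_\iota$ of the root, computed in this finite tree, lie within $V^0_\iota$;
- the requirements that this tree imposes at depths below $n$ hold.

For $n=0$, use the marked values. For the step, consider a child $i$ and its picture $N'$. The tree already built for $N'$ uses a finite substructure of $N'|0$. Embed this substructure in $N|i$ and transport the valuation. The embedding preserves requirements, marks and predicates.

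Place these trees under a root labelled $\tau_0$, with its marked values. The propagation conditions of $N$ give the second property. The concrete axioms in $N$ then give the requirements at the new root.

Apply this to the top picture. Up to any fixed depth, there are only finitely many possibilities for the labels and the isomorphism type of the slot values. König's lemma gives a skeleton with a valuation in a hierarchy satisfying $\Phi$. Each requirement arises from a finite part of the skeleton, so the valuation is good. Thus Algorithm 2 accepts only satisfiable inputs.

It rejects only unsatisfiable ones, because the hierarchy on $D$ satisfies $\Phi$.

## B.3 Completeness

**From a model to a skeleton.** For each element $e$ of a model $\mathcal I$, choose at most $b$ neighbours that witness its $\exists$, $\ge$ and $\exists_c$ axioms. Start with the named elements and all edges among them. Suppose a node $x$ copies $e$. It receives the concept names and loops of $e$. Represent each chosen neighbour $f$ by the first applicable option:

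1. by $x$ itself, if $f=e$;
2. by the root $f$, if $f$ is named and either $\mathcal L$ has nominals or $x$ is a root;
3. by the parent of $x$, if $\mathcal L$ has inverses and the parent copies $f$;
4. by a new child that copies $f$.

Copy all edges from $e$ to $f$, and also those from $f$ to $e$ if $\mathcal L$ has inverses. Give each slot of $x$ its witnessing value in $\mathcal I$, with the representative of the witnessing element as owner.

Existential axioms, simple role inclusions, and the axioms for nominals and $\mathit{Self}$ hold by construction. Sending each node to the element it copies is a homomorphism that preserves concept names exactly. So disjointness axioms and all $\forall$ and $\forall_c$ axioms are inherited.

In SRIQ this map is injective on the neighbours of each node. In SRQ and SROQ it is injective on the successors. So at-most restrictions hold as well. This completes the proof of Lemma 2.

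**Proof of Lemma 4.** Let $k$ bound the arities of all requirements and the number of variables in $\Phi$. We may assume that every point of the hierarchy is the value of a slot. We first treat a single node $t$.

The **border** consists of $t$, its parent and the roots. The **profile** of a slot records its concrete role and all pairs $(z,q)$ such that an automaton, started in state $q$ at the border node $z$, accepts a path to the slot's owner. Every path from a node on one side to the owner of a slot on the other side meets the border. So whether the node sees that slot via a given path depends only on the slot's profile.

Label each value by the set of pairs (side, profile) of the slots that carry it. The **kind** of a class is the set of isomorphism types of its labelled substructures with at most $k$ points. The number of kinds has a computable elementary bound $c$.

Define the **core** from the top down. It contains the $E_0$-class. If a core class has at most $2k$ children of some kind, then all those children enter the core. The core has at most $w=(2kc+1)^d$ classes. A **branch** is a child of a core class that is not itself in the core.

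Duplicate every branch, with everything below it, under the same parent. Let the slots in the subtree at $t$ use the duplicates, and discard unused points. Only core classes are now shared at $t$.

*Claim.* Fix either side and a tuple $\bar s$ of at most $k$ slots. Its entries on the other side can be replaced by slots of that same side with the same profiles, so that the old values of the resulting tuple are isomorphic to the new values of $\bar s$.

To see this, let $Z_1,\dots,Z_j$ be the branches that contain old values of the entries on the other side. The parent of each $Z_i$ has more than $2k$ children of its kind. So we can choose distinct branches $Z'_1,\dots,Z'_j$, with the same respective parents and kinds, that contain no old value of an entry on the fixed side. Each $Z'_i$ contains a labelled copy of the relevant values in $Z_i$, and the labels supply the replacement slots. Entries whose values lie in no branch are kept. The $Z'_i$ are placed relative to each other and to the remaining values just as separate duplicates would be. This proves the claim.

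For a $\forall_c$ requirement imposed by $x$, apply the claim with the side of $x$ fixed. The node $x$ sees the replacement slots via the same paths, so the requirement still holds. An $\exists_c$ requirement involves slots on one side only, and is unaffected. The claim also shows that $\Phi$ still holds. So the new valuation is good.

This operation does not increase the number of classes shared at another node $t'$. Indeed, one side of $t'$ lies within one side of $t$, and at most one copy of each old class occurs there. So at most one copy is shared at $t'$, and only if the old class was.

Perform the operation at every node below the top in turn. Each step keeps the colours and refines the equivalence relations induced on the slots. So the structure on any finite set of slots eventually stops changing. In the limit, a failed requirement, a failure of $\Phi$, or $w+1$ classes shared at one node would be witnessed by finitely many slots. It would then be present at all sufficiently late stages, which is impossible. $\square$

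By Lemmas 2 and 4, a satisfiable knowledge base has an annotated skeleton of the required kind. So Algorithm 1 accepts it.

**From a skeleton to a certificate.** Take an SRQ skeleton with a good valuation. At each node $x$, the actual sets $V_\iota$ of $x$ and its children define a picture $N_x$. If $y$ is the $i$-th child of $x$, then $N_x|i=N_y|0$.

We use three facts from Nash-Williams' theory [19]. Finite sets are better-quasi-ordered. If $X$ is better-quasi-ordered, so is $X^*$ under the subword order. The downward closed subsets of a better-quasi-order are well-quasi-ordered by inclusion.

It follows that, for each label, there are finitely many minimal ages $\operatorname{Age}(N_x|0)$ among the nodes with that label, and every other such age contains one of them. Choose a node for each label and each minimal age. Their pictures, which include that of the top node, form a certificate. So Algorithm 2 accepts.

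This proves Proposition 5 and, together with Chapter 3, Theorem 1. $\square$
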